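# Maximizing Group Shapley Centrality in the Linear Threshold Model: A Cube-Root Barrier under Small-Set Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Becker, D'Angelo and Gilbert introduced the problem of choosing $k$ of the $n$ nodes of a social network so as to maximize their influence-based Group Shapley centrality. They obtained an approximation factor of order $1/k$ and proved hardness in the Independent Cascade model. We study how far their factor can be improved in the Linear Threshold model.

For undirected multigraphs with the standard weights (edge multiplicity divided by degree), we give a randomized polynomial-time algorithm with factor $\max\{k^{-1/2},n^{-1/3}\}$, up to logarithms of the number of edges. Assuming the Small-Set Expansion Hypothesis, it is NP-hard to improve either exponent on this class. Under the same hypothesis, for every $\epsilon>0$, it is NP-hard to achieve $n^{-1/5+\epsilon}$ on simple undirected graphs and $n^{-1+\epsilon}$ on directed networks with arbitrary weights.

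## 1 INTRODUCTION

The worth of a group of seed users depends on who else is spreading the same information. The influence-based Group Shapley (IGS) centrality of Becker, D'Angelo and Gilbert [BDG20] accounts for this by averaging the influence that the group adds to a random set of other seeds. They call the problem of maximizing it over groups of size at most $k$ Max-Shapley-Group.

Their greedy algorithm has factor $(1-1/e)/k-\epsilon$ in every Triggering model, which includes the Independent Cascade (IC) and Linear Threshold (LT) models. Their hardness result is subpolynomial and is proved for IC only. The first question they leave open is whether a ratio sublinear in $n$ is attainable.

In the LT model, the answer depends on whether ties are mutual. IGS centrality is then governed by a random walk that stops when it first meets itself, and a group is valuable if many such walks stay almost entirely inside it. On an undirected network the walk is reversible, which forces a birthday phenomenon: a set that holds the walk for $T$ steps, without early repetitions, has centrality $\Omega(T^2)$. If there is no such set, greedy loses only a factor of about $T$. Since the optimum is at most $n$, the two cases balance at $T=n^{1/3}$. Our main lower bound shows that, assuming the Small-Set Expansion Hypothesis (SSEH), this balance is the true limit.

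**Our contribution.** We prove the following bounds for the LT model. Here $\epsilon>0$ is arbitrary, and $\tilde\Omega$ hides powers of the logarithm of the number of edges, counted with multiplicity.

| Networks | Achievable factor | NP-hard under SSEH |
|---|---|---|
| Undirected multigraphs, standard weights | $\tilde\Omega(\max\{k^{-1/2},n^{-1/3}\})$ | $k^{-1/2+\epsilon}$ and $n^{-1/3+\epsilon}$ |
| Simple undirected graphs, standard weights | the same | $n^{-1/5+\epsilon}$ |
| Directed, arbitrary weights | $\Omega(1/k)$, by [BDG20] | $k^{-1+\epsilon}$ and $n^{-1+\epsilon}$ |

The exponents match in the first and third rows, but not in the second. In the first row we prove more: one can find a group of centrality $\tilde\Omega(\mathrm{OPT}^{2/3})$, and under SSEH it is NP-hard to improve the exponent $2/3$.

## 2 RELATED WORK

The LT model was analyzed by Kempe, Kleinberg and Tardos [KKT15]. Undirected multigraphs with multiplicity-over-degree weights are the setting of their experiments. Chen and Teng [CT17] defined Shapley centrality for single nodes, and [BDG20] extended it to groups. We know of no earlier lower bound for Max-Shapley-Group in the LT model, nor of an algorithm specific to that model.

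The hardness in [BDG20] is inherited from Densest-$k$-Subgraph. The revised version of Manurangsi's paper [Man17] reports that the Exponential Time Hypothesis and its gap version have been refuted, and obtains an almost-polynomial bound from a weaker hypothesis. We use none of these hypotheses. We rely on SSEH [RS10], through a theorem of Raghavendra, Steurer and Tulsiani [RST12]. Replacing each vertex by a large block of nodes is an idea we take from [BDG20].

Our algorithm searches for a small set with small Dirichlet eigenvalue, a version of the spectral profile problem [GMT06]. The approximation of Raghavendra, Steurer and Tetali [RST10] exceeds the volume bound by a constant factor. We have to respect a cardinality bound exactly, so we combine Räcke's trees [Räc08] with level-set slicing in the style of Maz'ya's capacitary inequalities.

Birthday bounds for Markov chains with uniform stationary distribution appear in [KMPT10]. We need a local version without mixing assumptions, and prove it by path reversal, a standard device in the study of random walk intersections [Law91].

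## 3 PRELIMINARIES

### 3.1 IGS Centrality in the LT Model

An LT instance has weights $p_{uv}\ge0$ with $\sum_u p_{uv}\le1$. In all our instances this sum equals $1$. Let $X_0,X_1,\dots$ be the Markov chain with transitions $P(v,u)=p_{uv}$, and let $\tau$ be the first time at which it repeats a node. The reverse reachable set of the root $X_0$ is distributed as $R=\{X_0,\dots,X_{\tau-1}\}$. We write $\Pr_v$ and $\mathrm E_v$ when $X_0=v$. By [BDG20, Lemma 4], the IGS centrality of $S$ is

$$\phi(S)=\sum_{v\in V}\mathrm E_v\Big[\frac{\mathbf 1_{R\cap S\ne\emptyset}}{|R\setminus S|+1}\Big].$$

> **Max-Shapley-Group**
>
> Input: An LT instance on $n$ nodes and an integer $1\le k\le n$.
>
> Find: A set $S$ of at most $k$ nodes maximizing $\phi(S)$.

Let $S^*$ be an optimal set, let $\mathrm{OPT}=\phi(S^*)$, and define $h(S)=\sum_v\mathrm E_v[\mathbf 1_{R\cap S\neq\emptyset}/|R|]$.

**Fact 1** ([BDG20]). *We have $1\le\mathrm{OPT}\le n$ and $h\le\phi$. In polynomial time, with any inverse polynomial failure probability, one can estimate $\phi(S)$ within a factor $1\pm\frac12$, and one can greedily find $S_0$ with $|S_0|\le k$ and $h(S_0)\ge h(S^*)/2$.*

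### 3.2 Undirected Networks

An *undirected instance* is an explicitly given multigraph with $m\ge2$ edges, without loops or isolated nodes. If $w_{uv}$ edges join $u$ and $v$, then $p_{uv}=w_{uv}/d(v)$, where $d(v)$ is the degree. Thus $X$ is the simple random walk. Sections 4 and 5 concern undirected instances.

For a walk $\gamma=(\gamma_0,\dots,\gamma_j)$, let $p(\gamma)=\prod_i P(\gamma_i,\gamma_{i+1})$. Reversibility says that $d(\gamma_0)p(\gamma)$ is unchanged when $\gamma$ is reversed. Put

$$\mathrm{vol}(S)=\sum_{v\in S}d(v),\qquad \|f\|^2=\sum_v d(v)f(v)^2,\qquad \mathcal E(f)=\sum_{\{u,v\}}w_{uv}(f(u)-f(v))^2 .$$

The *Dirichlet eigenvalue* $\lambda(S)$ is the minimum of $\mathcal E(f)/\|f\|^2$ over nonzero $f$ supported on $S$, with $\lambda(\emptyset)=\infty$. For nonempty $S$, the restriction $P_S$ of $P$ to $S$ is self-adjoint with norm $1-\lambda(S)$. By Perron–Frobenius, it has an eigenfunction $\psi\ge0$ for this eigenvalue with $\|\psi\|=1$. We extend $\psi$ by zero and call it a *ground state* of $S$.

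## 4 BOUNDING IGS CENTRALITY

This section proves the two sides of the dichotomy described in the introduction. We first set aside the nodes from which the walk repeats itself early.

**Definition 2.** *For an integer $T\ge2$, a set $U\subseteq V$ is a $T$-filter if $\Pr_x[\tau\le 2T]\le1/25$ for all $x\in U$, and $\Pr_x[\tau\le2T]\ge1/50$ for all $x\notin U$.*

By sampling walks, a $T$-filter can be computed with high probability in time polynomial in $m$ and $T$.

**Sets That Release the Walk.** If the optimal set does not hold the walk, then $h$ is a good substitute for $\phi$.

**Lemma 3.** *Let $U$ be a $T$-filter and $0<\Lambda\le1$. If $\lambda(S^*\cap U)>\Lambda$, then*

$$\mathrm{OPT}\le O(T\log m+\Lambda^{-1}\log^2m)\cdot h(S^*).$$

*Proof.* Let $B=S^*\cap U$ and $s=\lceil\Lambda^{-1}\ln(8m)\rceil$. For every node $x$,

$$\Pr_x[X_0,\dots,X_s\in B]\le\|P_B^s\mathbf 1_B\|\le\sqrt{2m}\,e^{-\Lambda s}\le\tfrac12 .$$

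A node outside $B$ is outside $S^*$ or outside $U$. In the second case, a repetition follows within $2T$ steps with probability at least $1/50$. Hence, from any start, $X_0,\dots,X_{s+2T}$ are distinct nodes of $S^*$ with probability at most $0.99$.

Let $t=\lceil300\ln n\rceil(s+2T)+1$. By the Markov property, $t$ given consecutive positions hold distinct nodes of $S^*$ with probability at most $n^{-3}$. There are $n$ roots and at most $n$ positions in $R$. So the outcomes in which $R$ has $t$ consecutive nodes in $S^*$ contribute at most $1/n\le\mathrm{OPT}/2$ to $\phi(S^*)$.

In all other outcomes, the nodes outside $S^*$ split $R$ into runs shorter than $t$, so $|R|\le t(|R\setminus S^*|+1)$. These outcomes contribute at most $t\,h(S^*)$. Thus $\mathrm{OPT}\le2t\,h(S^*)$. ∎

**Sets That Hold the Walk.** The next lemma is the source of both exponents.

**Lemma 4.** *Let $U$ be a $T$-filter, and let $S\subseteq U$ satisfy $\lambda(S)\le1/(1000T)$. Then*

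$$\min\{\phi(S),|S|\}\ \ge\ \sum_{v\in S}\Pr_v[R\subseteq S]\ \ge\ T^2/1280 .$$

*Proof.* The first inequality is immediate. Let $\lambda=\lambda(S)$, let $\psi$ be a ground state, and put $\pi(x)=d(x)\psi(x)^2$. Draw $x$ from $\pi$ and run two independent walks $X$ and $Z$ from $x$. For $j\le T$, define

$$Y_j(X)=\frac{\psi(X_j)}{\psi(x)}\,\mathbf 1_{X_0,\dots,X_j\in S}.$$

We have $\mathrm E\,Y_j=(1-\lambda)^j$. Since $d$ is a stationary measure, also $\mathrm E\,Y_j^2\le1$. Hence $\mathrm E(Y_j-1)^2\le2T\lambda\le1/500$, which gives

$$\Pr[Y_j<\tfrac12]\le0.008,\qquad \mathrm E|Y_j-1|\le0.045. \tag{1}$$

Fix $i\ge0$ and $s\ge1$ with $i+2s\le T$. Let $\mathcal G$ be the event that

- (a) $d(Z_i)\le d(x)$;
- (b) $Y_T(Z)$, $Y_T(X)$ and $Y_s(X)$ are all at least $1/2$;
- (c) the nodes $Z_T,\dots,Z_1,x,X_1,\dots,X_T$ are distinct.

We claim that $\Pr[\mathcal G]\ge1/4$. A walk $\gamma$ of length $i$ inside $S$ contributes $d(\gamma_0)p(\gamma)\psi(\gamma_0)\psi(\gamma_i)$ to $\mathrm E\,Y_i(Z)$. This is invariant under reversal, so walks satisfying (a) contribute at least $(1-\lambda)^i/2\ge0.499$. By (1), (a) has probability at least $0.45$.

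The sequence in (c) equals a given walk $\gamma$ of length $2T$ with probability $d(\gamma_0)p(\gamma)\psi(\gamma_T)^2$. When (b) holds, this is at most $4\pi(\gamma_0)p(\gamma)$. As $S\subseteq U$, the probability that (b) holds and (c) fails is at most $4/25$. Hence $\Pr[\mathcal G]\ge0.45-0.024-0.16>1/4$.

Now fix a value $z=(z_0,\dots,z_i)$ of $(Z_0,\dots,Z_i)$, with $z_0=x$, such that $b(z):=\Pr[\mathcal G\mid z]>0$. Then $z$ is a path in $S$ and $d(z_i)\le d(x)$. Call a walk from $x$ *clear* if all its nodes after the first lie in $S\setminus\{z_0,\dots,z_i\}$. With probability at least $b(z)$, a $T$-step walk from $x$ is clear and has $\psi(X_s)\ge\psi(x)/2$.

Let $a(y)$ be the probability that an $s$-step walk from $x$ is clear and ends at $y$. By Cauchy–Schwarz and $\|\psi\|=1$,

$$\sum_y\frac{a(y)^2}{d(y)}\ \ge\ \Big(\sum_ya(y)\psi(y)\Big)^2\ \ge\ \frac{b(z)^2\psi(x)^2}{4}.$$

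Form walks $\gamma$ of length $T$ by concatenating four pieces:

1. the reverse of $z$;
2. a clear $s$-step walk from $x$ to some node $y$;
3. the reverse of a clear $s$-step walk from $x$ to the same $y$;
4. a clear walk from $x$ of length $T-i-2s$.

By reversibility, the sum of $p(\gamma)$ over these walks is at least

$$p(z)\frac{d(x)}{d(z_i)}\cdot\sum_ya(y)^2\frac{d(x)}{d(y)}\cdot b(z)\ \ge\ \tfrac14\,\pi(x)p(z)b(z)^3 .$$

Summing over $z$ and applying Jensen's inequality gives at least $\frac14\Pr[\mathcal G]^3\ge1/256$.

Every such $\gamma$ stays in $S$ and repeats a node, so it yields $R\subseteq S$. Moreover, $\gamma$ determines $(i,s)$: position $i$ is the first whose node occurs again, and that node reappears only at position $i+2s$. Thus no walk is counted twice. There are $\lfloor T^2/4\rfloor\ge T^2/5$ pairs $(i,s)$, and the lemma follows. ∎

## 5 FINDING CENTRAL GROUPS IN UNDIRECTED NETWORKS

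To use Lemma 4, we must find a set of small Dirichlet eigenvalue within the budget. We reduce this to a cut problem.

**Fact 5** (Räcke [Räc08]). *Given a graph on at most $n+1$ nodes with nonnegative capacities, one can compute in polynomial time a distribution over polynomially many capacitated trees whose leaves are these nodes, with the following property. For every node set $A$, the cheapest tree cut separating $A$ from the other leaves always costs at least $\mathrm{cut}(A)$, and costs at most $\beta\,\mathrm{cut}(A)$ in expectation. Here $\beta=O(\log n)$.*

We take $\beta$ to be a positive integer. As for minimum bisection, dynamic programming on each tree gives a cut within a factor $\beta$ of the cheapest one among sets that have prescribed size and volume and avoid a given node. This takes polynomial time, since volumes are integers bounded by $2m$.

**Lemma 6.** *There are $\kappa=O(\log^3n)$ and a polynomial-time algorithm with the following guarantee. Given $U\subseteq V$ and $\Lambda>0$ such that some $B\subseteq U$ has $|B|\le k$ and $\lambda(B)\le\Lambda$, it returns $S\subseteq U$ with $|S|\le k$ and $\lambda(S)\le\kappa\Lambda$.*

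*Proof.* Put $\omega=1/(54\beta)$ and $J=\lceil48(1+\ln n)/\omega\rceil$, and let $\theta_j=(1+1/J)^j$ for $j\in\mathbb Z$. For a ground state $\psi$ of $B$, define

$$A_j=\{\psi\ge\theta_j\},\qquad\Delta_j=\{\theta_{j-1}<\psi<\theta_j\},\qquad s_j=k-|A_j|.$$

Let $f_j$ be $(\psi-\theta_{j-1})/(\theta_j-\theta_{j-1})$, truncated to $[0,1]$. It equals $\mathbf 1_{A_j}$ outside $\Delta_j$.

*Choosing a level.* We claim that some $j$ with $A_j\ne\emptyset$ satisfies

$$\mathcal E(f_j)\le48J\Lambda\,\mathrm{vol}(A_j),\qquad\mathrm{vol}(\Delta_j)\le\omega\,\mathrm{vol}(A_j),\qquad|\Delta_j|\le\omega s_j. \tag{2}$$

Give index $j$ the weight $\theta_j^2\,\mathrm{vol}(A_j)$, which is at most $1$. Summing a geometric series at each node shows that the total weight is at least $1/((1+1/J)^2-1)\ge J/3$. It therefore suffices to show that each condition fails on weight at most $J/12$.

- On every edge, $|\psi(u)-\psi(v)|=\sum_j\frac{\theta_j}{J+1}|f_j(u)-f_j(v)|$. Hence $\sum_j\theta_j^2\mathcal E(f_j)\le4J^2\Lambda$, and the first condition fails on weight at most $J/12$.
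- The sets $\Delta_j$ are disjoint, so $\sum_j\theta_j^2\,\mathrm{vol}(\Delta_j)\le4$. The second condition fails on weight at most $4/\omega\le J/12$.
- The integers $s_j$ lie in $[0,n]$ and satisfy $s_{j-1}\le s_j-|\Delta_j|$. If the third condition fails, then $s_j\ge1$ and $s_{j-1}<(1-\omega)s_j$. This happens for at most $1+\omega^{-1}\ln n\le J/12$ indices.

Fix $j$ as in (2). The algorithm guesses $s=s_j$ and $b=\mathrm{vol}(A_j)$.

*A cut function.* Put $Q=48J\Lambda b$ and $W_v=\frac Q\omega\big(\frac1{s+1}+\frac{d(v)}b\big)$. For $A\subseteq U$, define

$$F(A)=\min_{g\text{ supported on }U}\Big(\mathcal E(g)+\sum_{v\in U}W_v\,(g(v)-\mathbf 1_A(v))^2\Big).$$

Taking $g=f_j$ and using (2) gives $F(A_j)\le3Q$.

Let $\mathcal L$ be the principal submatrix of the graph Laplacian on $U$, and let $W=\mathrm{diag}(W_v)$. The minimizer is $g=(\mathcal L+W)^{-1}W\mathbf 1_A$, and

$$F(A)=\mathbf 1_A^\top C\,\mathbf 1_A,\qquad C=W-W(\mathcal L+W)^{-1}W .$$

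The matrix $\mathcal L+W$ is strictly diagonally dominant with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Thus $C$ is symmetric, its off-diagonal entries are nonpositive, and $C\mathbf 1=W(\mathcal L+W)^{-1}\mathcal L\mathbf 1\ge0$. It follows that $F$ is a cut function: give the pair $u,v$ capacity $-C_{uv}$, and join each $v$ to one extra node with capacity $(C\mathbf 1)_v$.

*Rounding.* By Fact 5, we find $A\subseteq U$ with $|A|=k-s$, $\mathrm{vol}(A)=b$ and $F(A)\le3\beta Q$. Let $g$ be its minimizer, and let $D=\{v:|g(v)-\mathbf 1_A(v)|\ge1/3\}$. Then $\sum_{v\in D}W_v\le27\beta Q$, that is,

$$\frac{|D|}{s+1}+\frac{\mathrm{vol}(D)}b\le\frac12 .$$

As $|D|$ is an integer, $|D|\le s$. Let $f=\max\{g-1/3,0\}$ and let $S$ be its support. Then $S\subseteq A\cup D$, so $|S|\le k$.

On $A\setminus D$ we have $f\ge1/3$, so $\|f\|^2\ge b/18$. Also $\mathcal E(f)\le\mathcal E(g)\le3\beta Q$. Hence $\mathcal E(f)/\|f\|^2\le\kappa\Lambda$ with $\kappa=2592\beta J$. The algorithm tries all guesses and keeps one for which this inequality and $|S|\le k$ hold. ∎

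**Approximation Algorithm.** Compute the greedy set $S_0$. For each $T=2,\dots,36n$, compute a $T$-filter $U_T$ and apply Lemma 6 with $\Lambda=1/(1000\kappa T)$. Call the result $S_T$, taking $S_T=\emptyset$ if no guess succeeds. Return the candidate with the largest estimated centrality.

**Theorem 7.** *On undirected instances, this algorithm runs in polynomial time and, with probability at least $1-1/n$, returns a set $S$ with $|S|\le k$ and*

$$\phi(S)=\Omega\Big(\frac{\max\{\mathrm{OPT}/\sqrt k,\ \mathrm{OPT}^{2/3}\}}{\log^5m}\Big).$$

*In particular, its approximation factor is $\tilde\Omega(\max\{k^{-1/2},n^{-1/3}\})$.*

*Proof.* Assume that all sampling steps succeed, and fix $T$. If $\lambda(S^*\cap U_T)\le\Lambda$, then Lemmata 6 and 4 give $\min\{\phi(S_T),k\}\ge T^2/1280$. Otherwise, Lemma 3 and Fact 1 give $\phi(S_0)=\Omega(\mathrm{OPT}/(T\log^5m))$.

For $T=\lceil36\sqrt k\rceil$ the first case is impossible, which proves the first bound. For $T=\lceil\mathrm{OPT}^{1/3}\rceil+1$, either case proves the second. The last claim uses $\mathrm{OPT}\le n$. ∎

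## 6 HARDNESS OF APPROXIMATION

SSEH [RS10] asserts that for every $\eta>0$ there is a $\delta>0$ for which the following is NP-hard: decide whether a regular graph has a set containing a $\delta$ fraction of its nodes with edge expansion at most $\eta$, or whether all such sets have expansion at least $1-\eta$.

**Theorem 8.** *Assume SSEH, and let $\epsilon>0$ be a sufficiently small constant. The following tasks are NP-hard in the LT model.*

1. *On undirected multigraphs with $m\le n^{O(1)}$ and $k\le n^{2/3+\epsilon}$, distinguishing $\mathrm{OPT}\ge n^{1-\epsilon}$ from $\mathrm{OPT}\le n^{2/3+\epsilon}$.*
2. *On simple undirected graphs, approximating within $n^{-1/5+\epsilon}$.*
3. *On directed networks, approximating within $n^{-1+\epsilon}$.*

Since $\epsilon$ is arbitrarily small, part 1 gives hardness of the factors $n^{-1/3+\epsilon}$ and $k^{-1/2+\epsilon}$, and of reaching the value $\mathrm{OPT}^{2/3+\epsilon}$. Part 3 gives hardness of $k^{-1+\epsilon}$, as $k\le n$. Auxiliary symbols in this section are independent of those in Sections 4 and 5.

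**The Starting Problem.** Let $H$ be the transition matrix of a $D$-regular graph on $N$ vertices, which we call *labels*. For a set $B$ of labels, put $\mu(B)=|B|/N$. Let $e_j(B)$ be the probability that a $j$-step walk on $H$ from a uniform label lies entirely in $B$.

**Fact 9** ([RST12, Theorem 3.5]; stated for regular graphs in [APW11, Section 2.4]). *Assume SSEH. For every integer $q\ge2$ and every $\gamma>0$, it is NP-hard to distinguish:*

- *Yes: some $B$ has $\mu(B)=1/q$ and $e_1(B)\ge\mu(B)/2$.*
- *No: every $B$ has $e_1(B)\le\mu(B)^{16/15}+\gamma$.*

This is the cited statement with noise parameter $1/4$. We have bounded the Gaussian noise stability at correlation $\rho=7/8$ by $\mu^{2/(1+\rho)}$, using hypercontractivity.

**Lemma 10.** *Let $c$ be a positive integer and $\ell=120c^2$. For all large $q$ there is a $\gamma>0$ such that the following holds. In the Yes case, $e_\ell(B)\ge2^{-\ell}/q$. In the No case, $e_\ell(B)\le q^{-c^2}$ whenever $\mu(B)\le q^{-1/2}$.*

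*Proof.* We have $e_\ell(B)=N^{-1}\mathbf 1_B^\top H_B^\ell\mathbf 1_B$. As $\ell$ is even, Jensen's inequality on the spectrum of $H_B$ gives $e_\ell(B)\ge\mu(B)(e_1(B)/\mu(B))^\ell$. This settles the Yes case.

In the No case, put $\sigma=q^{-1/30}$. Every $B'\subseteq B$ has $e_1(B')\le\sigma\mu(B')+\gamma$. Take an inclusion-maximal, possibly empty, $B_0\subseteq B$ with $e_1(B_0)\ge2\sigma\mu(B_0)$. Then $\mu(B_0)\le\gamma/\sigma$.

By maximality, every nonempty subset $B'$ of $B_1=B\setminus B_0$ contains a label $u$ with $\sum_{v\in B'}H(u,v)<2\sigma$. We apply the standard degeneracy bound on the spectral radius. Order $B_1$ by repeatedly removing such labels, and let $F$ be the upper triangular part of $H_{B_1}$, including the diagonal. Its row sums are at most $2\sigma$ and its column sums at most $1$, so $\|F\|\le\sqrt{2\sigma}$. Since $H_{B_1}\le F+F^\top$ entrywise, $\|H_{B_1}\|\le\sqrt{8\sigma}$. Therefore

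$$e_\ell(B)\le(\ell+1)\gamma/\sigma+8^{\ell/2}q^{-2c^2},$$

which is at most $q^{-c^2}$ for large $q$ and small $\gamma$. ∎

**The Maze.** All three reductions share one set of nodes. Fix an even integer $c\ge20/\epsilon$ and let $\ell=120c^2$. Fix $q$ and $\gamma$ as in Lemma 10, with $q\ge3^{\ell+1}$ and $\sqrt q\ge4c(\ell+1)$. Hidden constants may depend on these choices. We may assume that $N$ is large and divisible by $q$. Let $g$ be the least multiple of $c$ with $q^g\ge ND$, and put

$$z=q^g,\qquad r=q^c,\qquad t=z^c=r^g,\qquad L=g(\ell+1).$$

Then $t$ is polynomial in $ND$, $L=O(\log t)$ and $2^L\le z$.

The maze has *layers* $1,\dots,L$, grouped into $g$ *stages* of $\ell+1$ consecutive layers. For each label $u$, layer $i$ has a *block* $Q_{i,u}$ of $M$ nodes, where $M$ is chosen later. Let $K_i=H$ if layers $i$ and $i+1$ are in the same stage. Otherwise, let all entries of $K_i$ be $1/N$.

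Put $k_0=LNM/q$. In the Yes case, let $S_B$ be the union of all blocks with label in $B$, so that $|S_B|=k_0$. Given a set $S$, call a block *poor* if fewer than half of its nodes are in $S$.

**Lemma 11.** *In the No case, let $S$ contain at most $2k_0$ maze nodes. Fix $2g/c$ stages, and for each draw an independent $\ell$-step walk on $H$ from a uniform label. With probability at least $1-1/t$, one of these walks visits a label all of whose blocks in the corresponding stage are poor.*

*Proof.* Call a stage heavy if more than $Nq^{-1/2}$ labels have a block in it that is not poor. There are at most $2k_0/(Nq^{-1/2}M/2)=4L/\sqrt q\le g/c$ heavy stages. So at least $g/c$ of the fixed stages are not heavy. By Lemma 10, the failure probability is at most $q^{-c^2g/c}=1/t$. ∎

**Observation 12.** *Suppose that, from each node of a set $Q$, the walk leaves $Q$ with probability at most $p$ and steps to $Q\setminus S$ with probability at least $\alpha>0$. Start in $Q$, and let $I$ count the steps to $Q\setminus S$ before leaving. Then $\mathrm E[1/(I+1)]\le(p/\alpha)(1+\ln t)+1/t$.*

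*Proof.* From any node of $Q$, the walk leaves before its next step to $Q\setminus S$ with probability at most $p/\alpha$. Hence $\Pr[I=j]\le p/\alpha$ for every $j$. Sum over $j<t$. ∎

**The Reduction for Multigraphs.** We make the walk slower in each successive stage. In the No case, the time it has spent outside $S$ then keeps pace with its age, which offsets the growing chance of a repetition.

Let $M=t^2$ and $k=k_0+2$. Add $t^3$ *sources* as layer $0$, a node $o$ as layer $L+1$, and one more node $o'$. Assign the following weights.

| Pair of nodes | Weight |
|---|---|
| a source and a node of layer $1$ | $1/(t^3NM)$ |
| a node of $Q_{i,u}$ and a node of $Q_{i+1,v}$ | $2^iK_i(u,v)/(NM^2)$ |
| distinct nodes of $Q_{i,u}$, in stage $a$ | $3\cdot2^{i-1}(r^a-1)/(NM(M-1))$ |
| a node of layer $L$ and $o$ | $2^L/(NM)$ |
| $o$ and $o'$ | $2^{L+1}$ |

Multiplying by $t^3N^2DM^2(M-1)$ turns these into polynomially bounded edge multiplicities.

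From a source, the walk goes to a uniform node of layer $1$. From a node in stage $a$, it changes layer with probability $r^{-a}$, and otherwise goes to a uniform other node of its block. Such a change of layer is forward with probability $2/3$. A change between maze layers $i$ and $i+1$, in either direction, updates the label according to $K_i$.

*Proof of Theorem 8, part 1.* In the Yes case, take $S=S_B\cup\{o,o'\}$ and start at a source. The probability that the walk reaches $o$ using only forward changes and only labels in $B$ is

$$(2/3)^L\,e_\ell(B)^g\ \ge\ (3^{-\ell-1}/q)^g\ \ge\ z^{-2}. \tag{3}$$

With probability $2/3$ it then visits $o'$ and returns to $o$. In that case $R$ meets $S$, and only its root is outside $S$. Hence $\mathrm{OPT}\ge t^3/(3z^2)$.

In the No case, fix $S$ with $|S|\le k$ and start at a source. For $0\le a\le g$, let $T_a$ be the first time in layer $a(\ell+1)+1$. Let $I_a$ count the times before $T_a$ at which the walk is outside $S$. We claim that

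$$\mathrm E\Big[\frac1{I_a+1}\Big]=O(z^2r^{-a}\log t). \tag{4}$$

Since $r^{2g/c}=z^2$, this is trivial for $a\le2g/c$. For larger $a$, condition on the sequence of layers visited. For each stage $b\le a$, consider the last entry into it from the preceding layer before time $T_b$. This entry makes the label uniform and independent of earlier labels. The next $\ell$ changes of layer stay within stage $b$, so they follow $H$. These label sequences are independent for different $b$.

By Lemma 11, except with probability $1/t$, the walk enters a poor block in a stage $b>a-2g/c$ before time $T_a$. Now drop the conditioning, and apply Observation 12 at the first such entry, with $p=z^2r^{-a}$ and $\alpha=1/6$. This proves (4).

Next let $a<g$. Before $T_{a+1}$, each step increases the layer index by at least $r^{-a-1}/3$ in expectation. So the expected remaining time to $T_{a+1}$ is always at most $3(L+1)r^{a+1}$. Repeated use of Markov's inequality gives

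$$\Pr[T_{a+1}>j_a]\le1/t\quad\text{for some }j_a=O(r^a\log^2t). \tag{5}$$

Before reaching $o$, each step hits any given earlier node with probability at most $1/(M-1)$. Thus, given the walk up to $T_a$, the event $T_a<\tau\le\min\{T_{a+1},j_a\}$ has probability at most $j_a^2/(M-1)$.

Always $\tau>T_0=1$, and $\tau>T_a$ implies $|R\setminus S|\ge I_a$. By (4) and (5),

$$\mathrm E\Big[\frac1{|R\setminus S|+1}\Big]\le\sum_{a=0}^{g-1}\Big(\frac1t+\frac{j_a^2}{M-1}\,\mathrm E\Big[\frac1{I_a+1}\Big]\Big)+\mathrm E\Big[\frac1{I_g+1}\Big]=O\Big(\frac{z^2\log^5t}t\Big).$$

There are $t^3$ sources, and each of the other $LNM+2$ roots contributes at most $1$. Hence $\mathrm{OPT}\le z^3t^2$.

Finally, $t^3\le n\le2t^3$, $k\le z^2t^2$ and $z^3\le n^{1/c}$. So $k\le n^{2/3+1/c}$, and the two cases give $\mathrm{OPT}\ge n^{1-1/c}$ and $\mathrm{OPT}\le n^{2/3+1/c}$ respectively. ∎

**The Reduction for Simple Graphs.** Without parallel edges, we use a large clique to end the walk. Note that $t$ is a square. Let $M=t^{7/2}$ and $f_i=2^iNDt^{5/2}$, so that $f_i\le z^2t^{5/2}$.

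- Make every block a clique.
- For $i<L$, join $Q_{i,u}$ to $Q_{i+1,v}$ by an $f_iK_i(u,v)$-regular simple bipartite graph.
- Attach $t^{3/2}$ leaves, the sources, to each node of layer $1$.
- Add a clique $Z$ of $Nt^4$ nodes as layer $L+1$. Join it to layer $L$ by a simple biregular graph, with degree $f_L$ in layer $L$ and degree $f_L/\sqrt t$ in $Z$.

Set $k=k_0+|Z|$. A step leaves its block with probability $O(z^2/t)$, and such a step is forward with probability at least $2/3$. A step from $Z$ leaves $Z$ with probability at most $z^2/t^2$.

*Proof of Theorem 8, part 2.* Start at a uniformly random one of the $Nt^5$ sources, so that the initial label is uniform.

In the Yes case, take $S=S_B\cup Z$. As in (3), the walk reaches $Z$ through $S_B$ with probability at least $z^{-2}$. It then stays in $Z$ for $j=t^2/z^2$ steps with probability $\Omega(1)$. Given this, it is a walk on a complete graph, and repeats a node with probability $\Omega(j^2/|Z|)=\Omega(z^{-5})$. Thus $\mathrm{OPT}=\Omega(t^5/z^7)$.

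In the No case, let $T_g$ be the first time in $Z$. Until then the layer index has drift $\Omega(1/t)$. As in (5), $T_g\le j$ for some $j=O(t\log^2t)$, except with probability $1/t$. A step from the maze hits a source with probability at most $t^{-2}$, and any given node with probability at most $1/(M-1)$. Hence

$$\Pr[\tau\le T_g]\le\frac1t+\frac j{t^2}+\frac{j^2}{M-1}=O\Big(\frac{\log^2t}t\Big).$$

Suppose first that $S$ has at most $2k_0$ maze nodes. The label argument for (4) applies if each source is regarded as part of its neighbor's block. So the walk meets a poor block before $T_g$, except with probability $1/t$. Observation 12, with $p=O(z^2/t)$ and $\alpha=1/6$, then gives

$$\mathrm E\Big[\frac1{|R\setminus S|+1}\Big]=O\Big(\frac{z^2\log^2t}t\Big). \tag{6}$$

Otherwise, $S$ misses more than $k_0\ge NM$ nodes of $Z$. Let $I$ count the steps to $Z\setminus S$ during the first stay in $Z$. Observation 12, with $p=z^2/t^2$ and $\alpha=1/(2\sqrt t)$, gives $\mathrm E[1/(I+1)]=O(1/t)$.

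The stay repeats a node within its first $8t^{3/2}$ steps with probability $O(1/t)$. By a Chernoff bound, the probability that it lasts this long with fewer than $t$ steps to $Z\setminus S$ is $e^{-\Omega(t)}$. Outside these two events and $\{\tau\le T_g\}$, we have $|R\setminus S|\ge\min\{I,t\}$. So (6) holds again.

There are $O(zt^4)$ roots other than sources. Hence $\mathrm{OPT}\le z^4t^4$. The gap is $\Omega(t/z^{11})$ and $n\le2zt^5$, which proves the claim by the choice of $c$. ∎

**The Reduction for Directed Networks.** Use the maze alone, with $M=t$ and $k=k_0$. Let $P$ traverse each block along a fixed path. From the last node of $Q_{i,u}$, it goes to the first node of $Q_{i+1,v}$ with probability $K_i(u,v)$, where layer $L+1$ now means layer $1$. The LT weights are $p_{yx}=P(x,y)$.

*Proof of Theorem 8, part 3.* In the Yes case, start at a uniform node of layer $1$. All $L$ labels of the first circuit lie in $B$ with probability $e_\ell(B)^g\ge z^{-2}$. With probability $1/N$, the walk then reenters its initial block and runs into its root. So $\phi(S_B)\ge NM\cdot z^{-2}/N=t/z^2$.

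In the No case, the walk from any root traverses the other $g-1$ stages completely before it can repeat a node. By Lemma 11, $R$ contains a whole poor block except with probability $1/t$. Thus $\mathrm{OPT}\le3n/t=3LN\le z^2$. Since $n\le z^2t$, the gap is at least $t/z^4\ge n^{1-6/c}$. ∎

## 7 CONCLUSION AND FUTURE WORK

Under SSEH, we have determined the approximation exponent of Max-Shapley-Group in the LT model for two classes of networks. On undirected multigraphs it is $1/3$ in terms of $n$ and $1/2$ in terms of $k$. On directed networks it is $1$, so there the greedy algorithm of [BDG20] already has the best exponent.

Two questions remain. For simple undirected graphs, our results place the exponent between $1/5$ and $1/3$. The loss in our construction comes from the large clique that ends the walk, and an algorithm may be able to exploit this. It would also be interesting to obtain the lower bounds without SSEH.
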